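\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tw}{tw}

\begin{document}
\title[Entropy of noisy hierarchical and networked structures]
{Asymptotic equipartition and divergent entropy series for noisy two-type hierarchical and networked structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} We study Galton--Watson trees and coloured random graphs with two symmetric types. Neighbouring types have correlation $\theta$, $0<|\theta|<1$, and each type is read through a binary symmetric channel with correlation $\eta$. The trees are critical with maximal offspring number $d$, and the graphs have mean degree $c<\theta^{-2}$. We prove asymptotic equipartition properties for the noisy data, and show that the entropy has an expansion in powers of $\eta^2$ whose coefficients $\pm D_m$, $m\ge2$, alternate in sign. For trees, the entropy is analytic on $-1<\eta<1$ if and only if $d|\theta|<1$, and then we find the radius of convergence. Otherwise $D_m^{1/2m}$ grows like $(\log m)^{3/2}$ if $d|\theta|=1$, and like $m^{\log(d|\theta|)/\log d}$ if $d|\theta|>1$. For the graphs the series always diverges: $D_m^{1/2m}$ is of order $m|\theta|^{\log^*m}$, where $\log^*$ is the iterated logarithm.
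\end{quote}

\section{Introduction}

Data on a tree or a network are seldom read without error. The links may be known while the type of each unit is the outcome of an unreliable test. It is then the noisy record that has to be stored, and the number of bits required is governed by the entropy of that record.

For error-free data, Doku-Amponsah \cite{DA} proved \emph{asymptotic equipartition properties} (AEPs) for coloured random graphs and, using the large deviation principle of \cite{DMS}, for irreducible critical multitype Galton--Watson trees with bounded offspring. The entropies found there are finite sums of elementary functions of the parameters. Noise has been studied mostly for linear data, where it produces a hidden Markov chain. The entropy of such a chain is given by Blackwell's integral formula \cite{Bl}. Han and Marcus \cite{HM} proved that, under positivity assumptions, it is analytic in all parameters, so that it can be computed from power series such as those of \cite{ZDKA}.

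We ask whether this remains true for the structures of \cite{DA}. A critical tree, like a chain, has on average one child per vertex, so one might expect that it does. We answer the question for symmetric versions of the two examples in \cite{DA}.

\begin{itemize}
\item {\bf A genealogy with two alleles.} The entropy is analytic in the noise level exactly when the mother--child correlation is smaller in modulus than the reciprocal of the \emph{largest} possible number of children.
\item {\bf A sparse network with two kinds of unit.} Below the Kesten--Stigum bound, every nonzero correlation between neighbours makes the entropy non-analytic at the point of pure noise. This happens even when there is no giant component.
\end{itemize}

Our main results, Theorems~\ref{t:sign}--\ref{t:net}, give the signs and the growth of the coefficients of the entropy at the point of pure noise. The singularities are of the kind discovered by Griffiths \cite{Gr} in diluted ferromagnets: they are caused by rare, highly connected regions. For diluted ferromagnets on trees see \cite{BM,LSS}, and for a pinning model see \cite{GG}. In a ferromagnet the Lee--Yang theorem \cite{LY} prevents the contributions of different regions from cancelling. It does not apply to the likelihood of a noisy record, which has external fields of both signs. Moreover, the law of the record depends on the expansion parameter. We use instead the observation that, at an imaginary noise parameter, the recursion for the moments of the posterior mean has nonnegative coefficients.

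The closest work on the entropies themselves concerns broadcasting on trees \cite{EKPS} with side information. Abbe, Cornacchia, Gu and Polyanskiy \cite{ACGP} express the entropy of the block model as an integral of tree quantities. Our AEP for networks follows their scheme and uses one of their theorems. The angle recursion in Subsection~\ref{s:upperLY} is the classical one for Lee--Yang zeros on a Cayley tree, and our radius of convergence corresponds to the edge of those zeros; see \cite{BM,PR}. To our knowledge the sign rule, the threshold for the entropy and the growth rates are new.

\subsection{A model for noisy hierarchical structures}\label{s:tree}
Fix $0<|\theta|<1$ and $-1<\eta<1$. Let $T$ be a planar Galton--Watson tree with root $\rho$ and offspring law $q=(q_k)$ of mean $c$, and let $N$ have law $q$. The root has a uniform type $X(\rho)\in\{-1,1\}$, and the offspring kernel is
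$$\mathbb Q\{(k,a_1,\dots,a_k)\,|\,a\}=q_k\prod_{i=1}^k\frac{1+\theta aa_i}{2}.$$
The \emph{reading} at $v$ is $Y(v)=X(v)\xi_v$, where the $\xi_v$ are independent signs of mean $\eta$, independent of $(T,X)$. Thus the error probability is $(1-\eta)/2$, and $\eta=0$ is pure noise. Put
$$U=\E[X(\rho)\mid T,Y],\qquad W=\E[X(\rho)\mid T,\ Y(v):v\ne\rho].$$

In the \emph{hierarchical model}, $c=1$ and $d=\max\{k:q_k>0\}$ satisfies $2\le d<\infty$. The tree is conditioned to have $n$ vertices, for those $n$ for which this is possible. We write $P_n$ for the probability mass function of the record $(T,Y)$. The variables $U$ and $W$ always refer to the unconditioned tree.

\subsection{A model for noisy networked structures}
In the \emph{network model}, the vertices $1,\dots,n$ have independent uniform colours $X(v)\in\{-1,1\}$. Given the colours, each pair $u,v$ is joined independently with probability $c(1+\theta X(u)X(v))/n$. We assume that $c>0$ and that the Kesten--Stigum condition
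$$c\theta^2<1$$
holds. The readings are defined as before. We write $G$ for the uncoloured graph, $E$ for its edge set and $P_n$ for the mass function of $(G,Y)$. In this model $U$ and $W$ refer to the tree of Subsection~\ref{s:tree} with $q$ the Poisson law of mean $c$. That tree may be infinite.

Section~2 states the results and applies them to the two examples. Section~3 proves the sign rule, then the upper and lower bounds on the coefficients and the analyticity statement, and finally the AEPs.

\section{Statement of main results}

\subsection{Asymptotic equipartition properties}
Logarithms are natural unless a base is shown. Let
$$\Phi(z)=\frac{1+z}2\log(1+z)+\frac{1-z}2\log(1-z)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}.$$

\begin{theorem}\label{t:aeptree}
In the hierarchical model, $-\frac1n\log P_n(T,Y)$ converges in probability to
$$H(\eta)=-\sum_kq_k\log q_k+\log2-D(\eta),\quad\text{where}\quad D(\eta)=\Phi(\eta)+\E\Phi(\theta U)-\E\Phi(U).$$
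\end{theorem}

\begin{theorem}\label{t:aepnet}
In the network model, $-\frac1n\big(\log P_n(G,Y)+|E|\log n\big)$ converges in probability to
$$H(\eta)=\frac c2(1-\log c)+\log2-D(\eta),\quad\text{where}\quad D(\eta)=\int_0^\eta\E_u\big[W\artanh(uW)\big]\,du.$$
Here $\E_u$ refers to readings with parameter $u$.
\end{theorem}

{\bf Interpretation.} In both models, once the links have been transmitted, the $n$ readings cost about $n(1-D(\eta)/\log2)$ bits. So $D$ measures the saving that the links make possible.

\subsection{The entropy series}

\begin{theorem}\label{t:sign}
In both models there are numbers $D_m>0$, $m\ge2$, such that, for every $M$,
\begin{equation}\label{e:series}
H(\eta)=H(0)-\sum_{m=2}^M(-1)^mD_m\eta^{2m}+O(\eta^{2M+2})\qquad\text{as }\eta\to0.
\end{equation}
\end{theorem}

The first coefficient is
$$D_2=\frac{\theta^2}{2(1-\theta^2)}+\frac{\theta^4\operatorname{Var}N}{4(1-\theta^2)^2}\quad\text{for trees},\qquad
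D_2=\frac{c\theta^2}{4(1-c\theta^2)}\quad\text{for networks}.$$
The latter blows up at the Kesten--Stigum bound. Below, $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $q$ and $\theta$.

\begin{theorem}\label{t:tree}
Consider the hierarchical model.
\begin{itemize}
\item[(i)] If $d|\theta|<1$, then $H$ is real analytic on $(-1,1)$, and $D_m^{1/2m}\to1/R$, where
$$R=\tan\big(\arctan y-d\arctan(|\theta|y)\big),\qquad y=\sqrt{\frac{1-d|\theta|}{|\theta|(d-|\theta|)}}.$$
\item[(ii)] If $d|\theta|=1$, then
$$\lim_{m\to\infty}\frac{D_m^{1/2m}}{(\log_dm)^{3/2}}=\Gamma:=\Big(\frac{d^2-1}{3d^2}\Big)^{1/2}\Big(\frac{3\sqrt3}{2\pi}\Big)^{3/2}.$$
\item[(iii)] If $d|\theta|>1$, then $D_m^{1/2m}\asymp m^s$, where $s=\log(d|\theta|)/\log d$.
\end{itemize}
In cases (ii) and (iii) the series in \eqref{e:series} diverges for every $\eta\neq0$, and $H$ is not analytic at $0$.
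\end{theorem}

The threshold and the constants $R$, $\Gamma$ and $s$ depend on the offspring law only through $d$, however small $q_d$ may be.

{\bf Mutations in mitochondrial DNA.} Suppose that a molecule dies or splits in two with equal probabilities, as in the model for non-dividing tissue in \cite{DA}. In contrast with that model, let each daughter switch between normal and mutant independently, with probability $\alpha\in(0,\frac12)$ in either direction. Then $d=2$ and $\theta=1-2\alpha$. The entropy is analytic exactly when $\alpha>\frac14$. For $\alpha<\frac14$ we have
$$\log D_m=2\log_2(2-4\alpha)\,m\log m+O(m).$$

For networks, let $\tw(0)=1$ and $\tw(i+1)=e^{\tw(i)}$, and let $\log^*m$ be the least $i$ with $m\le\tw(i)$.

\begin{theorem}\label{t:net}
In the network model, that is for $0<|\theta|<1$ and $0<c<\theta^{-2}$,
$$D_m^{1/2m}\asymp m\,|\theta|^{\log^*m}.$$
In particular the series in \eqref{e:series} diverges for every $\eta\ne0$, and $H$ is not analytic at $0$.
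\end{theorem}

{\bf Metabolic network.} Let substrates and products be equally likely. Suppose that like units interact with probability $a/n$ and unlike units with probability $b/n$, where $a,b>0$. Theorem~\ref{t:net} applies, with $\theta=(a-b)/(a+b)$, whenever $0<(a-b)^2<2(a+b)$.

\begin{remark}
In the divergent cases we prove that there is a singularity at $\eta=0$. We make no claim about other values of $\eta$.
\end{remark}

\section{Proof of main results}

Reversing the types and readings in the odd generations of a tree changes $\theta$ to $-\theta$ and preserves $U$ and $W$. In all computations on trees we therefore assume that $\theta>0$. In both models $c\theta^2<1$ and the generating function $f$ of $q$ is entire. We write $T^v$ for the subtree formed by $v$ and its descendants, and $|v|$ for the generation of $v$. The letter $C$ denotes positive constants that may change from line to line.

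\subsection{Results from the literature}
The next three results are used only in Subsection~\ref{s:aep}.

\begin{theorem}[Aldous \cite{Al}; see also \cite{Ja}]\label{t:fringe}
For a critical Galton--Watson tree with finite positive offspring variance, conditioned to have $n$ vertices, and for every finite tree $t$, the proportion of vertices $v$ with $T^v=t$ converges in probability to the unconditioned probability $\P\{T=t\}$.
\end{theorem}

\begin{theorem}[Mossel, Neeman and Sly \cite{MNS}]\label{t:mns}
In the network model, the coloured ball of fixed radius about vertex $1$ converges in total variation to the corresponding ball of the Poisson tree. If $c\theta^2<1$, the law of $G$ and the Erd\H os--R\'enyi law with edge probability $c/n$ are mutually contiguous.
\end{theorem}

\begin{theorem}[Abbe et al. {\cite[Theorem 2]{ACGP}}]\label{t:bi}
Consider the Poisson tree with $c\theta^2<1$ and $\eta\ne0$. Given $T$ and the readings in generations $0,\dots,\ell$, the conditional mutual information between $X(\rho)$ and the types in generation $\ell$ tends to $0$ as $\ell\to\infty$.
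\end{theorem}

\subsection{Some lemmas on posterior means}

\begin{lemma}[Merging]\label{l:merge}
Let $X$ be a uniform sign and let $Z,Z'$ be conditionally independent given $X$. Suppose that $a=\E[X|Z]$ and $b=\E[X|Z']$ have symmetric laws, and that $|b|\le\beta<1$. Then $(Z,Z')$ has density $1+ab$ with respect to the product $\P^\otimes$ of its marginals, and $\E[X|Z,Z']$ equals the \emph{merge} $z=(a+b)/(1+ab)$. Moreover
\begin{align}
\E z^{2j}&=\E^\otimes\big[(a+b)^{2j}(1+ab)^{1-2j}\big],\label{e:mom}\\
\E\log(1+ab)&=\E\Phi(a)+\E\Phi(b)-\E\Phi(z)=\sum_{j\ge1}\frac{\E a^{2j}\,\E b^{2j}}{2j(2j-1)}.\label{e:info}
\end{align}
\end{lemma}

\begin{proof}
Given $X$, the density of $(Z,Z')$ with respect to $\P^\otimes$ is
$$(1+Xa)(1+Xb)=(1+ab)(1+Xz).$$
This gives the first two assertions and \eqref{e:mom}. Taking logarithms and using $\E\log(1+Xa)=\E\Phi(a)$ gives the first equality in \eqref{e:info}. By symmetry, $\E^\otimes[(1+ab)\log(1+ab)]=\E^\otimes\Phi(ab)$, which gives the second.
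\end{proof}

Let $W_k$ have the law of $W$ given that the root has $k$ children. Then $W_0=0$, the variable $W_{k+1}$ is the merge of $W_k$ with a copy of $\theta U$, and $U$ is the merge of $W$ with $\eta Y(\rho)$. In the hierarchical model we sum \eqref{e:info} over the merges at the root. The sum telescopes, and since $\E N=1$ we get
\begin{equation}\label{e:Dtree}
D(\eta)=\sum_{j\ge1}\frac1{2j(2j-1)}\Big(\eta^{2j}\,\E W^{2j}+\theta^{2j}\,\E U^{2j}\sum_{k\ge1}\P\{N>k\}\,\E W_k^{2j}\Big).
\end{equation}
In the network model,
\begin{equation}\label{e:Dnet}
D(\eta)=\int_0^\eta\sum_{j\ge1}\frac{u^{2j}\,\E_uW^{2j}}{2j-1}\,\frac{du}u.
\end{equation}

We now set up the formal version of these recursions at $x=\mathrm i\eta$. An \emph{array} is a sequence $A=(A_j)_{j\ge0}$ of formal power series with $A_0=1$ and
$$A_j=\sum_{m\ge j}A_{j,m}x^{2m},\qquad A_{j,m}\ge0.$$
We write $\preceq$ for coefficientwise inequality. Suppose that each variable of a power series $F$ is assigned an array. Then $\langle F\rangle$ is obtained by replacing, in each monomial, the power $2j$ of a variable by the $j$th entry of its array, and each odd power by $0$. With $a,b$ assigned $A,B$, define
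\begin{equation}\label{e:star}
(A*B)_j=\big\langle(a+b)^{2j}(1-ab)^{1-2j}\big\rangle=A_j+B_j+\sum_{k,l\ge1}\gamma^j_{kl}A_kB_l,\qquad j\ge1.
\end{equation}
The basic fact is that $\gamma^j_{kl}\ge0$, because the exponent $1-2j$ is negative. Also $\gamma^j_{kl}=0$ unless $k+l\ge j$. Hence $A*B$ is an array, and it is increasing in $A$ and $B$. We record that
\begin{equation}\label{e:gamma}
\gamma^1_{l,l}=2,\qquad\gamma^1_{l+1,l}=1.
\end{equation}
Put $O=(1,0,0,\dots)$, $I_j=x^{2j}$ and $(\theta A)_j=\theta^{2j}A_j$. Given $A$, define
\begin{equation}\label{e:S}
B^{(0)}=O,\qquad B^{(k+1)}=B^{(k)}*\theta A,\qquad B=\sum_kq_kB^{(k)},\qquad\mathcal S(A)=B*I.
\end{equation}
By induction on $m$, the coefficient $B^{(k)}_{j,m}$ is $k\theta^{2j}A_{j,m}$ plus a polynomial in the $A_{j',m'}$ with $m'<m$. The coefficients of this polynomial are nonnegative and grow polynomially in $k$. So $\mathcal S(A)_{j,m}$ is $c\theta^{2j}A_{j,m}$ plus a polynomial with nonnegative coefficients in terms of lower order. Since $c\theta^{2j}<1$, the map $\mathcal S$ has a unique fixed point, and $\mathcal S^\ell(O)$ increases to it. From now on $A$ denotes this fixed point, and $B^{(k)}$, $B$ are the associated arrays.

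\begin{lemma}[Expansion]\label{l:exp}
As $\eta\to0$, the signed moments $(-1)^j\E U^{2j}$, $(-1)^j\E W_k^{2j}$ and $(-1)^j\E W^{2j}$ have the asymptotic expansions $A_j(\mathrm i\eta)$, $B^{(k)}_j(\mathrm i\eta)$ and $B_j(\mathrm i\eta)$.
\end{lemma}

\begin{proof}
Let $|\eta|\le\frac12$. We show by induction on $M\ge1$ that, for every $j\ge1$, the expansions hold with error $O(\eta^{2M})$, with constants that are polynomial in $k$.

Averaging \eqref{e:mom} over the sign of $b$ gives the familiar subadditivity (compare \cite{EKPS})
$$\E z^2=\E^\otimes\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le\E a^2+\E b^2.$$
Thus $\E W_k^2\le k\theta^2\E U^2$ and $\E U^2\le\eta^2+c\theta^2\E U^2$. Higher even moments are smaller, so the case $M=1$ follows.

Assume the claim for $M$. For any of our merges, let $\alpha_k$ and $\beta_l$ be the signed moments of $a$ and $b$. The Taylor series of the integrand in \eqref{e:mom} converges absolutely for $|a|\le1$, $|b|\le\max(\theta,\frac12)$. For $k,l\ge1$, its coefficient of $a^{2k}b^{2l}$ is $(-1)^{k+l-j}\gamma^j_{kl}$. Hence
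$$(-1)^j\E z^{2j}=\alpha_j+\beta_j+\sum_{\substack{k,l\ge1\\k+l\le M}}\gamma^j_{kl}\alpha_k\beta_l+O\Big(\sum_{\substack{k,l\ge1\\k+l=M+1}}|\alpha_k\beta_l|\Big).$$
By hypothesis $\alpha_k$ and $\beta_k$ are $O(\eta^{2k})$ for $k\le M$. So the remainder is $O(\eta^{2M+2})$, and each product $\alpha_k\beta_l$ agrees with its formal counterpart up to $O(\eta^{2M+2})$.

Let $e_j$ be the difference between $(-1)^j\E U^{2j}$ and the truncation of $A_j(\mathrm i\eta)$ at degree $2M$. Comparison with \eqref{e:star} shows that the corresponding difference for $W_k$ is $k\theta^{2j}e_j+O(\eta^{2M+2})$, with a constant polynomial in $k$. Averaging over $k$ and making the last merge gives $e_j=c\theta^{2j}e_j+O(\eta^{2M+2})$. Therefore $e_j=O(\eta^{2M+2})$, which completes the induction.
\end{proof}

Let $\zeta_v$ be independent uniform signs, independent of $T$, and put
$$S=\sum_{v\in T}\theta^{|v|}\zeta_v,\qquad\mu_j=\E S^{2j},\qquad\omega(n)=(\E|S|^n)^{1/n}.$$
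Under $*$, the diagonal coefficients $A_{j,j}$ combine like the even moments of a sum of independent symmetric variables. So $\mathcal S^\ell(O)_{j,j}$ is the $2j$th moment of the sum over $|v|<\ell$. These partial sums form a martingale, which is therefore bounded in every $L^n$. Thus $S$ is well defined and
\begin{equation}\label{e:diag}
A_{j,j}=\mu_j.
\end{equation}
Note that $S$ has the law of $\zeta_\rho+\theta(S_1+\dots+S_N)$, with independent copies $S_i$ of $S$.

\subsection{Proof of Theorem~\ref{t:sign}}
By Lemma~\ref{l:exp} and the monotonicity of even moments, the terms with $j>M$ in \eqref{e:Dtree} and \eqref{e:Dnet} contribute $O(\eta^{2M+2})$. In each remaining product the two signs $(-1)^j$ cancel. Hence \eqref{e:series} holds, where $\widehat D=\sum_mD_mx^{2m}$ is given in the two models by
\begin{equation}\label{e:Dhat}
\widehat D=\sum_{j\ge1}\frac{x^{2j}B_j+\theta^{2j}A_j\sum_{k\ge1}\P\{N>k\}B^{(k)}_j}{2j(2j-1)}
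\qquad\text{and}\qquad
x\widehat D'=\sum_{j\ge1}\frac{x^{2j}B_j}{2j-1}.
\end{equation}
These series start at $x^4$, and $A_{1,1}=1/(1-c\theta^2)$ gives the stated values of $D_2$. In both models $D_m\ge B_{1,m-1}/(2m)$. The arrays $B^{(k)}$ increase with $k$, so $B_1\succeq\P\{N\ge2\}(\theta A*\theta A)_1$. By \eqref{e:gamma} and \eqref{e:diag}, for $m\ge3$,
\begin{equation}\label{e:lower}
D_m\ge\frac{\P\{N\ge2\}}{2m}\,\theta^{2m-2}\,\mu_{\lceil(m-1)/2\rceil}\,\mu_{\lfloor(m-1)/2\rfloor}>0.
\end{equation}
This proves the theorem.\qed

\subsection{Lower bounds in Theorems~\ref{t:tree}(iii) and~\ref{t:net}}
In this subsection and the next we consider either the hierarchical model with $d\theta>1$, or the network model. For the latter we set $s=1$.

\begin{lemma}\label{l:omega}
For $n\ge2$ we have $\omega(n)\asymp n^s$ in the first case, and $\omega(n)\asymp n\theta^{\log^*n}$ in the second. In both cases
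\begin{equation}\label{e:reg}
\omega(2n)\le C\omega(n),\qquad\frac{\omega(n)^2}{\omega(n')^2}\le C\Big(\frac n{n'}\Big)^s\qquad(2\le n\le n').
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat large even $n$. The function $\Lambda(\lambda)=\log\E e^{\lambda S}$ satisfies
$$\Lambda(\lambda)=\log\cosh\lambda+\log f\big(e^{\Lambda(\theta\lambda)}\big).$$
Take $c'>c$ with $c'\theta^2<1$. For small $u\ge0$ we have $\log f(e^u)\le c'u$. Induction on the number of generations gives $\Lambda(\lambda)\le\lambda^2/(1-c'\theta^2)$ for small $\lambda$. The equation then shows that $\Lambda$ is finite everywhere. Put $\Lambda_i=\Lambda(\theta^{-i})$. Since $S$ is symmetric, $\E S^n\le n!\,\theta^{in}e^{\Lambda_i}$, and so
\begin{equation}\label{e:chern}
\omega(n)\le n\theta^ie^{\Lambda_i/n}.
\end{equation}

\emph{Hierarchical model.} We have $\Lambda_i\le\theta^{-i}+d\Lambda_{i-1}$ and $\theta^{-1}<d$, so $\Lambda_i\le Cd^i$. Choose $i$ with $d^i\le n<d^{i+1}$. Then \eqref{e:chern} gives $\omega(n)\le Cn^s$. With probability at least $(q_d/2)^{d^i}$, generation $i$ has $d^i$ vertices, all with $\zeta_v=1$. Jensen's inequality, conditionally on $T$ and the signs in that generation, gives $\omega(n)\ge(q_d/2)(d\theta)^i\ge n^s/C$.

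\emph{Network model.} Now $\Lambda_i\le\theta^{-i}+ce^{\Lambda_{i-1}}$. If $i_0$ is large, induction gives $\Lambda_i\le\frac12\tw(i+i_0)$ for all $i\ge0$. Taking $i=\log^*n-i_0-1$ in \eqref{e:chern} yields the upper bound.

For the lower bound put $w_l=(\E S^l/l!)^{1/l}$, for even $l$. The compound Poisson sum $S_1+\dots+S_N$ has cumulants $c\,\E S^l\ge0$. In the expression of its moment of order $kl$ as a sum over set partitions, keep only the partitions into $k$ blocks of size $l$. This gives
$$\E S^{kl}\ge\theta^{kl}\frac{(kl)!}{k!\,(l!)^k}\,(c\,\E S^l)^k,\qquad\text{so that}\qquad w_{kl}\ge\theta\,(c/k)^{1/l}w_l.$$
For $k\le\lceil e^{\sqrt l}\rceil$ the factor $(c/k)^{1/l}$ is at least $e^{-C/\sqrt l}$. Let $n_0=4$ and $n_{i+1}=n_i\lceil e^{\sqrt{n_i}}\rceil$. By induction $\frac12\sqrt{n_i}\ge\tw(i)$. In particular $\sum n_i^{-1/2}<\infty$, and so $w_{kn_i}\ge\theta^i/C$ whenever $kn_i\le n_{i+1}$. For $n_i\le n<n_{i+1}$ take $k=\lfloor n/n_i\rfloor$. Then $kn_i\ge n/2$ and $i\le\log^*n$, whence
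$$\omega(n)\ge\omega(kn_i)\ge\frac{kn_i}e\,w_{kn_i}\ge\frac nC\,\theta^{\log^*n}.$$

The bounds \eqref{e:reg} follow from these estimates. For the second one in the network model, note that $\log^*n'-\log^*n=k\ge1$ implies $n'/n\ge\tw(k-1)\ge\theta^{-2k}/C$.
\end{proof}

By \eqref{e:lower}, $D_m\ge C^{-m}\omega(m-2)^{2m-2}$ for $m\ge4$. Lemma~\ref{l:omega} now gives both lower bounds.

\subsection{Upper bounds in Theorems~\ref{t:tree}(iii) and~\ref{t:net}}
We must show that the nonlinear terms of the recursion cost only a factor $C^m$. Fix $M\ge2$ and put $x_M=\eps/\omega(2M)$. For a series $F$ with nonnegative coefficients, let $[F]$ be the value at $x_M$ of its truncation at degree $2M$. Then $[FF']\le[F][F']$. Put $r_j=(j/M)^s$.

\begin{lemma}\label{l:super}
If $\eps>0$ is small enough, independently of $M$, then
$$[A_j]\le x_M^{2j}\,\mu_j\,e^{2jr_j}\qquad\text{for }1\le j\le M.$$
\end{lemma}

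\begin{proof}
The array $O$ satisfies these bounds. Since $\mathcal S^\ell(O)$ increases to $A$, it suffices to show that if an array $A'$ satisfies them, then so does $\mathcal S(A')$.

\emph{Step 1: domination by a tangent.} Write $a\boxplus b=(a+b)/(1-ab)$. This series has nonnegative coefficients, and
$$(a+b)^{2j}(1-ab)^{1-2j}\preceq(a\boxplus b)^{2j},\qquad a\preceq\tan a,\qquad\tan a\boxplus\tan b=\tan(a+b).$$
Assign $I$ to $a_0$ and $\theta A'$ to $a_1,a_2,\dots$. Induction on the number of merges gives
$$\mathcal S(A')_j\preceq\sum_kq_k\big\langle\tan^{2j}(a_0+\dots+a_k)\big\rangle.$$
Put $\sigma_j=\sum_kq_k\big[\langle(a_0+\dots+a_k)^{2j}\rangle\big]$, which vanishes for $j>M$. Since $\tan z\preceq z/(1-z^2)$,
\begin{equation}\label{e:tan}
[\mathcal S(A')_j]\le\sum_{n=0}^{M-j}\binom{2j+n-1}n\sigma_{j+n}.
\end{equation}

\emph{Step 2: a gain in the linear part.} By the distributional equation for $S$, the weights
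$$\frac{q_k}{\mu_j}\binom{2j}{2j_0,\dots,2j_k}\prod_{i=1}^k\theta^{2j_i}\mu_{j_i},\qquad j_0+\dots+j_k=j,$$
define a probability law $\mathbf P_j$ on tuples $(k,j_0,\dots,j_k)$. Let $J=\max_{i\ge1}j_i$, with $J=0$ if $k=0$. We claim that there is a $\delta\in(0,1)$ such that
\begin{equation}\label{e:gain}
\mathbf E_j\,e^{-2s(j-J)}\le e^{-\delta j}\qquad\text{for all }j\ge1.
\end{equation}
The left side is less than $1$ for each $j$, because $\mathbf P_j\{J=j\}=c\theta^{2j}<1$. So it is enough to prove exponential decay as $j\to\infty$. For $l<j$, a union bound over the child that receives $j-l$ gives
$$\mathbf P_j\{J=j-l\}\le\binom{2j}{2l}\frac{\theta^{2j-2l}\mu_{j-l}}{\mu_j}\sum_kkq_k\,\E\big(\zeta_\rho+\theta S_1+\dots+\theta S_{k-1}\big)^{2l}.$$
The last sum equals $c\mu_l$ for the Poisson law. In the hierarchical model it is at most $d^{2l}\mu_l$, by Minkowski's inequality. Also $\mu_{j-l}\mu_l\le\mu_j$. Hence, for some constant $K\ge1$,
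$$\mathbf P_j\{J=j-l\}\le K\binom{2j}{2l}\theta^{2j-2l}K^{2l},$$
and this holds trivially for $l=j$ too. Thus $\mathbf E_jz^{2(j-J)}\le K(\theta+Kz)^{2j}$ for $z>0$. Choose $z\le e^{-s}$ with $\theta+Kz<1$. Jensen's inequality with the exponent $s/\log(1/z)\le1$ gives the required decay, and \eqref{e:gain} follows.

By concavity, $(J/j)^s\le1-s(j-J)/j$. Therefore
$$\sum_{i\ge1}j_ir_{j_i}\le jr_J\le jr_j-s(j-J)r_j.$$
We use the hypothesis on $A'$, then Jensen's inequality with the exponent $r_j\le1$, and then \eqref{e:gain}. For $j\le M$ this gives
$$\sigma_j\le x_M^{2j}\mu_je^{2jr_j}\,\mathbf E_je^{-2s(j-J)r_j}\le x_M^{2j}\mu_je^{(2-\delta)jr_j}=:\bar\sigma_j.$$

\emph{Step 3: the gain absorbs the nonlinear terms.} Let $2\le k\le M$. Then $kr_k-(k-1)r_{k-1}\le2$. By log-convexity of moments and \eqref{e:reg},
$$\mu_k/\mu_{k-1}\le(\mu_{2k}/\mu_k)^{1/k}=\omega(4k)^4/\omega(2k)^2\le C\omega(2k)^2.$$
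Using \eqref{e:reg} again, we get $\bar\sigma_k/\bar\sigma_{k-1}\le C_1\eps^2r_k$, with $C_1$ independent of $M$ and $\eps$. Choose $\eps$ so that $12C_1\eps^2\le\delta$, and put $u=6C_1\eps^2jr_j$.

Replace $\sigma$ by $\bar\sigma$ in \eqref{e:tan}. The ratio of the $n$th term to the preceding one is at most $C_1\eps^2r_{j+n}(2j+n-1)/n$. This is at most $u/n$ when $n\le j$, and at most $\frac12$ when $n>j$. Consequently
$$[\mathcal S(A')_j]\le\bar\sigma_j(2e^u-1)\le\bar\sigma_je^{2u}\le x_M^{2j}\mu_je^{2jr_j}.\qedhere$$
\end{proof}

We may also assume that $e\eps\le\frac12$. Then $x_M\le\frac12$ and $[A_j]\le4^{-j}$ for all $j\ge1$. Since $\P\{N>k\}B^{(k)}_j\preceq B_j\preceq A_j$, formula \eqref{e:Dhat} gives $D_Mx_M^{2M}\le[\widehat D]\le C$ in both models. Hence $D_M^{1/2M}\le C\omega(2M)$. With Lemma~\ref{l:omega}, this completes the proof of Theorems~\ref{t:tree}(iii) and~\ref{t:net}.\qed

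\subsection{Upper bounds in Theorem~\ref{t:tree}(i) and (ii)}\label{s:upperLY}
We now work in the hierarchical model, where $T$ is almost surely finite. If the root of a finite tree $t$ carries the subtrees $t_1,\dots,t_k$, put
$$A(t)=O*\theta A(t_1)*\dots*\theta A(t_k)*I,$$
bracketed from the left. Let $\widehat D(t)$ be the sum, over the $k+1$ products $A'*A''$ formed in this expression, of $\sum_{j\ge1}A'_jA''_j/(2j(2j-1))$. By multilinearity, $\mathcal S^\ell(O)$ is the expected array of $T$ cut off after $\ell$ generations. Monotone convergence gives $A=\E A(T)$, and then \eqref{e:Dhat} gives $\widehat D=\E\widehat D(T)$.

Let $g(\phi)=\arctan(\theta\tan\phi)$, continued to an increasing analytic function on $\R$. It satisfies $\theta\le g'\le1/\theta$. For $x>0$ define angles on $t$, starting from the leaves, by
$$\phi_v=\arctan x+\sum_{w\text{ child of }v}g(\phi_w).$$
Let $x(t)\in(0,\infty]$ be the supremum of the $x$ for which all the angles are less than $\pi/2$.

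If $A'_j(x)\le a^{2j}$ and $A''_j(x)\le b^{2j}$ for all $j$, where $a,b\ge0$ and $ab<1$, then $(A'*A'')_j(x)\le(a\boxplus b)^{2j}$. For $x<x(t)$, induction therefore gives $A(t)_j(x)\le\tan^{2j}\phi_\rho$, and each product contributes at most $\Phi(1)<1$ to $\widehat D(t)(x)$. It follows that
\begin{equation}\label{e:upperLY}
D_m\le(d+1)\,\E\,x(T)^{-2m}.
\end{equation}

\emph{Case $d\theta<1$.} On $[0,\pi/2)$ the derivative $g'(\phi)=\theta(1+\tan^2\phi)/(1+\theta^2\tan^2\phi)$ is increasing, and it equals $1/d$ at $\phi=\arctan y$. Hence
\begin{equation}\label{e:edge}
\arctan R=\max_{0\le\phi\le\pi/2}\big(\phi-dg(\phi)\big),
\end{equation}
and the maximum is attained at $\arctan y$. For $x=R$, all angles are at most $\arctan y$, by induction. So $x(T)\ge R$, and $D_m\le(d+1)R^{-2m}$.

\emph{Case $d\theta=1$.} Here $dg(\phi)=\phi+\kappa\phi^3+O(\phi^5)$, with $\kappa=(d^2-1)/(3d^2)$. Write $b=\arctan x$ and
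$$\tau(\phi)=\int_0^\phi\frac{dz}{b+\kappa z^3}.$$
Since $\int_0^\infty(1+z^3)^{-1}dz=2\pi/(3\sqrt3)$, for each fixed $\phi>0$ we have
\begin{equation}\label{e:time}
\tau(\phi)\sim(\Gamma x)^{-2/3}\qquad\text{as }x\downarrow0.
\end{equation}
Fix $\eps\in(0,\frac14)$ and put $V=d^{(1-2\eps)\tau}$. We can choose a small $\bar\phi>0$ such that, for all small $x$, the function $V$ is convex on $[0,2\bar\phi]$ and
\begin{equation}\label{e:step}
b+dg(\phi)\le2\bar\phi,\qquad\big|\tau(b+dg(\phi))-\tau(\phi)-1\big|\le\eps\qquad\text{for }0\le\phi\le\bar\phi.
\end{equation}
Indeed, $V''$ has the sign of $(1-2\eps)\log d-3\kappa\phi^2$. The step from $\phi$ to $b+dg(\phi)$ has length $(b+\kappa\phi^3)(1+O(\bar\phi^2))$, and along it $b+\kappa z^3$ changes by a factor $1+O(\bar\phi^2)$.

Suppose that all children of $v$ have angles at most $\bar\phi$. Complete these angles with zeros to a list $\psi_1,\dots,\psi_d$. Then $\phi_v$ is the average of the numbers $b+dg(\psi_i)$. With $\beta=d^{-\eps}$, convexity and \eqref{e:step} give
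$$V(\phi_v)\le\beta\sum_{i=1}^dV(\psi_i)\le d+\beta\sum_{w\text{ child of }v}V(\phi_w).$$
Put $\chi_v=\sum_{w\in T^v}\beta^{|w|-|v|}$ and $\chi^*=\max_v\chi_v$. If $x>x(T)$, some vertex $v$ has $\phi_v>\bar\phi$ while all its strict descendants have angles at most $\bar\phi$. Iterating the last inequality gives $V(\bar\phi)\le d\chi_v$. By \eqref{e:time} we conclude that, for a deterministic constant $C_\eps$,
\begin{equation}\label{e:xT}
\frac1{x(T)}\le C_\eps+\Gamma\Big(\frac{\log_d\chi^*}{1-3\eps}\Big)^{3/2}.
\end{equation}

Since $\beta<1$, induction on generations, as in Lemma~\ref{l:omega}, gives $\log\E e^{\lambda\chi_\rho}\le C\lambda$ for small $\lambda>0$. By Kolmogorov's estimate, $T$ has more than $h$ generations with probability at most $C/h$. Each generation has mean size $1$. Hence
$$\P\{\chi^*>u\}\le C/h+h\,\P\{\chi_\rho>u\},$$
and optimising over $h$ shows that $\chi^*$ has an exponential tail. In particular $\|\chi^*\|_{3m}=O(m)$. From $0\le\log\chi^*\le\log m+\chi^*/m$ we get $\|\log\chi^*\|_{3m}\le\log m+O(1)$. Now \eqref{e:upperLY} and \eqref{e:xT} give
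$$\limsup_{m\to\infty}\frac{D_m^{1/2m}}{(\log_dm)^{3/2}}\le\frac\Gamma{(1-3\eps)^{3/2}},$$
and we let $\eps\downarrow0$.

\subsection{Lower bounds in Theorem~\ref{t:tree}(i) and (ii)}
Let $\mathbf t_\ell$ be the complete $d$-ary tree with $\ell$ generations, which has at most $d^\ell$ vertices. Its root angle $\phi^{(\ell)}$ is given by $\phi^{(0)}=0$ and $\phi^{(\ell+1)}=\arctan x+dg(\phi^{(\ell)})$. For $\ell\ge2$, let $y_\ell$ be the value of $x$ at which $\phi^{(\ell)}=\pi/2$.

\begin{lemma}\label{l:LY}
There is a constant $C$ such that $D_m\ge(Cm)^{-2d^\ell}y_\ell^{-2m}$ for all $m,\ell\ge2$.
\end{lemma}

\begin{proof}
For a finite tree $t$, define an odd power series in the variables $(z_v)_{v\in t}$ by
$$F_t=\theta F_{t_1}\boxplus\dots\boxplus\theta F_{t_k}\boxplus z_\rho.$$
It has nonnegative coefficients. If the exponent $1-2j$ in \eqref{e:star} were replaced by $-2j$, then $A(t)_j$ would become $\E F_t(x\zeta)^{2j}$. The coefficient of $z^r$ in $(1-z)^{1-2j}$ is $(2j-1)/(2j-1+r)\ge1/(1+r)$ times that in $(1-z)^{-2j}$. Only $r\le n-1$ contributes to degrees up to $2n$, and at most $2|t|$ products are formed. Let $F_t^{[n]}$ be the homogeneous part of degree $n$. Monomials in $\zeta$ have nonnegative means, so
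\begin{equation}\label{e:plus}
A(t)_{1,n}\ge n^{-2|t|}\,\E F_t^{[n]}(\zeta)^2\ge(2n^2)^{-|t|}F_t^{[n]}(1,\dots,1)^2.
\end{equation}

For $t=\mathbf t_\ell$, the number $F_t^{[n]}(1,\dots,1)$ is the $n$th Taylor coefficient of the real rational function $F(x)=\tan\phi^{(\ell)}(x)$. The map $z\mapsto(1+\mathrm iz)/(1-\mathrm iz)$ sends the upper half-plane onto the unit disc and turns $\boxplus$ into multiplication. So, by induction, $F$ maps the upper half-plane into itself. It is therefore the sum of a real affine function of nonnegative slope and of terms $w/(p-x)$, with $p$ real and $w>0$. For odd $n$, each of these contributes nonnegatively to the $n$th coefficient.

The derivative of $\phi^{(\ell)}$ in $x$ is at most $\sum_{i<\ell}(d/\theta)^i\le(d/\theta)^\ell$. Hence $y_\ell\ge(\theta/d)^\ell$, and the pole $p=y_\ell$ has weight $w\ge(\theta/d)^\ell$. For odd $n$ the coefficient is thus at least $(\theta/d)^\ell y_\ell^{-n-1}$.

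Finally, $B_1\succeq\theta^2A_1$, and $A_1\succeq2x^2B_1$ by \eqref{e:gamma}. Let $n$ be the odd one of $m-1$ and $m-2$. Then \eqref{e:Dhat} gives
$$D_m\ge\tfrac12B_{1,m-1}\ge\tfrac12\theta^4A_{1,n}\ge\tfrac12\theta^4(q_0q_d)^{d^\ell}A(\mathbf t_\ell)_{1,n}.$$
The lemma follows from \eqref{e:plus} and the bounds of the previous paragraph.
\end{proof}

Suppose that $d\theta<1$ and $x>R$. By \eqref{e:edge}, $\phi^{(\ell)}$ increases by at least $\arctan x-\arctan R$ at each step until it passes $\pi/2$. So $y_\ell\le x$ for some $\ell$, and Lemma~\ref{l:LY} gives $\liminf D_m^{1/2m}\ge1/x$. Letting $x\downarrow R$ proves that $D_m^{1/2m}\to1/R$.

Suppose that $d\theta=1$. By \eqref{e:step}, $\phi^{(\ell)}$ passes $\bar\phi$ within $\tau(\bar\phi)/(1-\eps)+1$ steps. Since $dg(\phi)-\phi$ is positive on $[\bar\phi,\pi/2]$, a bounded number of further steps takes it past $\pi/2$. By \eqref{e:time}, and since $\eps$ is arbitrary,
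$$\liminf_{\ell\to\infty}\ell^{-3/2}y_\ell^{-1}\ge\Gamma.$$
Apply Lemma~\ref{l:LY} with $\ell=\lfloor\log_d(m/\log^2m)\rfloor$. The prefactor is $e^{-o(m)}$ and $\ell\sim\log_dm$. This completes the proof of Theorem~\ref{t:tree}(ii).\qed

\subsection{Analyticity in Theorem~\ref{t:tree}(i)}
As in \cite{HM}, we use a contraction of the filter on a complex domain. Let $\theta<\beta<1/d$ and $\psi(h)=\artanh(\theta\tanh h)$, so that $0<\psi'\le\theta$ on $\R$. Let $\mathcal B_r$ be the Banach space of bounded holomorphic functions on the strip $\Omega_r=\{|\operatorname{Im}h|<r\}$. Choose $\delta>0$ so small that $|\psi'|\le\beta$ on $\Omega_\delta$, and that $\mathcal B_\delta$ contains $\psi$, $\Phi(\theta\tanh h)$ and $\Phi(\tanh h)=h\tanh h-\log\cosh h$.

Let $\nu_\eta$ be the law of $\artanh U$ given $X(\rho)=1$, regarded as an element of the dual space $\mathcal B_\delta^*$. Since $\Phi$ is even, $D(\eta)-\Phi(\eta)$ is the value of $\nu_\eta$ at a fixed element of $\mathcal B_\delta$. So it suffices to show that $\eta\mapsto\nu_\eta$ is analytic near each $\eta_0\in(-1,1)$. This map is weakly continuous, because $T$ is finite. The supports are locally uniformly bounded and the unit ball of $\mathcal B_\delta$ is uniformly Lipschitz on $\R$, so it is also norm continuous.

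For $\nu\in\mathcal B_\delta^*$ put
$$(K_\nu F)(w)=\sum_\pm\frac{1\pm\theta}2\,\nu\big(F(w\pm\psi(\cdot))\big).$$
For $r>\beta\delta$, this operator maps $\mathcal B_r$ to $\mathcal B_{r-\beta\delta}$ with norm at most $\|\nu\|$. Since $d\beta<1$, the formula
$$\mathcal R(\nu,\eta)(F)=\sum_{k=0}^dq_k\sum_\pm\frac{1\pm\eta}2\,(K_\nu^kF)(\pm\artanh\eta)$$
defines a map into $\mathcal B_\delta^*$ that is polynomial in $\nu$ and holomorphic in $\eta$ near $\eta_0$. It preserves the hyperplane $\nu(1)=1$. Merging adds the values of $\artanh$, so $\mathcal R(\nu_\eta,\eta)=\nu_\eta$ for real $\eta$.

The operator $K_{\nu_{\eta_0}}$ is an average of real translations, so it commutes with every $K_\nu$. Since $\sum kq_k=1$, the derivative of $\mathcal R$ in $\nu$ at $(\nu_{\eta_0},\eta_0)$ is the adjoint of an operator of the form
$$\mathcal LF(h)=\E F\big(Z+\epsilon\,\psi(h)\big),$$
where $Z$ is a bounded real random variable and $\epsilon$ is a random sign. A composition of $n$ maps $h\mapsto Z+\epsilon\psi(h)$ sends $\Omega_\delta$ to a subset of $\Omega_{\beta\delta}$ of diameter at most $C\beta^n$. By Cauchy's estimate, $\mathcal L^nF$ is within $C\beta^n\|F\|$ of a constant. On functionals that annihilate constants, the derivative therefore has spectral radius at most $\beta<1$. The analytic implicit function theorem gives a locally unique holomorphic family of fixed points in the hyperplane. By continuity it agrees with $\nu_\eta$ for real $\eta$ near $\eta_0$. This completes the proof of Theorem~\ref{t:tree}.\qed

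\subsection{Derivation of Theorems~\ref{t:aeptree} and~\ref{t:aepnet}}\label{s:aep}

\emph{Hierarchical model.} We have
$$P_n(T,Y)=\frac{\prod_vq_{N(v)}}{\P\{|T|=n\}}\,\P\{Y\mid T\},$$
where $N(v)$ is the number of children of $v$. The denominator is $e^{-o(n)}$ by \cite[Lemma~3.1]{DMS}. By Theorem~\ref{t:fringe}, $\frac1n\sum_v\log q_{N(v)}\to\sum_kq_k\log q_k$ in probability. By Lemma~\ref{l:merge},
$$\log\big(2^n\,\P\{Y\mid T\}\big)=\sum_v\Delta_v,$$
where $\Delta_v$ is the sum of $\log(1+ab)$ over the merges at $v$. There are at most $d+1$ of these, each with $|ab|\le\max(|\theta|,|\eta|)$, so $\Delta_v$ is bounded.

The mean of $\Delta_v$ given $T$ is a function of $T^v$. Its average over the unconditioned tree is $D(\eta)$, by \eqref{e:info} and \eqref{e:Dtree}. So Theorem~\ref{t:fringe} gives $\frac1n\sum_v\E[\Delta_v\mid T]\to D(\eta)$ in probability.

Reversing all readings in $T^v$ does not change $\Delta_v$. Hence, given $T$, it depends only on the reading errors in $T^v$ and the sign changes along the edges of $T^v$. Terms belonging to disjoint subtrees are therefore independent, and the sum over the vertices with $|T^v|\le K$ has conditional variance $O(Kn)$. The proportion of the remaining vertices tends to $\P\{|T|>K\}$, which is arbitrarily small. This proves Theorem~\ref{t:aeptree}.

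\emph{Network model.} By contiguity, $\log\P\{G\}$ differs from the Erd\H os--R\'enyi log-probability by a tight sequence. Since $|E|/n\to c/2$,
$$-\tfrac1n\big(\log\P\{G\}+|E|\log n\big)\to\tfrac c2(1-\log c)\qquad\text{in probability.}$$

It remains to treat $\log\P\{Y\mid G\}$. This changes by $O(1)$ when one reading or one edge is changed. Construct the model from independent colours, reading errors and uniform variables attached to the pairs of vertices. Resampling a pair variable changes an edge with probability $O(1/n)$. Resampling a colour changes at most one reading, and a number of edges with bounded second moment. The Efron--Stein inequality gives $\operatorname{Var}\log\P\{Y\mid G\}=O(n)$. So it suffices to show that
$$D^{(n)}(\eta):=\log2-\tfrac1n\mathsf H(Y\mid G)\longrightarrow D(\eta),$$
where $\mathsf H$ denotes Shannon entropy.

Put $W^{(n)}=\E[X(1)\mid G,\ Y(v):v\ne1]$, and give each vertex $v$ its own parameter $\eta_v$. By the chain rule, $\mathsf H(Y\mid G)$ equals $-\E\Phi(\eta_1W^{(n)})$ plus terms that do not depend on $\eta_1$. The law of $W^{(n)}$ does not depend on $\eta_1$ either. By symmetry among the vertices,
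\begin{equation}\label{e:area}
D^{(n)}(\eta)=\int_0^\eta\E_u\big[W^{(n)}\artanh(uW^{(n)})\big]\,du.
\end{equation}

Fix $u\ne0$. Let $W^-_{n,\ell}$ be the posterior mean of $X(1)$ given the ball of radius $\ell$ about vertex $1$ and its readings other than $Y(1)$. Let $W^+_{n,\ell}$ be the posterior mean given $G$, all readings other than $Y(1)$, and the colours of all vertices at distance at least $\ell$. The three $\sigma$-fields are nested, so
$$\E\big(W^{(n)}-W^-_{n,\ell}\big)^2\le\E\big(W^+_{n,\ell}\big)^2-\E\big(W^-_{n,\ell}\big)^2.$$
By Theorem~\ref{t:mns}, $W^-_{n,\ell}$ converges in law to its analogue $W^-_\ell$ on the Poisson tree.

The same holds for $W^+_{n,\ell}$ and its analogue $W^+_\ell$. Indeed, suppose that the ball is a tree of bounded size. The posterior weight of the unknown colours $(a_w)$ then differs from the weight on that tree only through the absent edges. Up to a factor independent of $(a_w)$, these contribute
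$$\exp\Big(-c\theta\sum_wa_w\cdot\frac1n\sum_{v=1}^nX(v)+O(1/n)\Big),$$
which tends to $1$ in probability.

By Theorem~\ref{t:bi} and Pinsker's inequality, the merges of $W^+_\ell$ and of $W^-_\ell$ with $uY(\rho)$ differ by $o(1)$ in $L^2$ as $\ell\to\infty$. Merging with $\pm u$ is bi-Lipschitz on $[-1,1]$, so $W^+_\ell-W^-_\ell\to0$ in $L^2$. Also $W^-_\ell\to W$ by martingale convergence. Hence $W^{(n)}\to W$ in law, and bounded convergence in \eqref{e:area} proves Theorem~\ref{t:aepnet}.\qed

\end{document}
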